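# Secure Source Coding through a Public Helper with an End-to-End Key

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study triangular source coding through a curious helper that has its own side information, when the encoder and the decoder share a secret key independent of the sources. We ask whether the helper can usefully re-encode a description that it cannot read. For lossless reconstruction of any finite-alphabet source, we show that it cannot: the key is worth exactly a one-time pad. When the side information at the helper and at the decoder is physically degraded, in either order, we characterize the tradeoff among the three link rates, the key rate, the distortion and the leakage. The characterization is single-letter under logarithmic loss and in closed form for Gaussian sources under quadratic distortion. We also solve several cases without degradedness. For the lossless cascade with enough key and no decoder side information, the tradeoff is a two-message version of the region of tension, and it becomes the full region of tension if the encoder knows the helper's side information.

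## I. INTRODUCTION

Data often reaches its destination through a gateway that holds related data of its own. Such a gateway can shorten the first transmission: the sender transmits only what the gateway is missing, and the gateway expands this into a description that the destination can use. In doing so, the gateway reads the data. End-to-end encryption prevents the reading, but it seems to prevent the expansion too. One would like to know whether a better cipher avoids this conflict and, if not, what each hidden bit costs.

Both mechanisms appear in the work of Kittichokechai, Chia, Oechtering, Skoglund and Weissman [1], but never together. In their setting (B), a key protects the description, and the helper has nothing to add to it. In their setting (D), the helper decodes and re-bins the description, and there is no key. In this work the helper is useful and the two ends have a key. Encryption is then an arbitrary joint mapping of source and key, and the helper may compute on the ciphertext in any way.

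### A. Overview of Problem Setting and Contribution

An encoder observes $X^n$, a helper observes $Z^n$, and a decoder observes $Y^n$. The links from encoder to helper, helper to decoder, and encoder to decoder have rates $R_1$, $R_2$ and $R_3$. The key has rate $R_K$ and the distortion is $D$. The helper may learn $L$ bits per symbol about the source beyond what $Z^n$ reveals. Table I lists the results.

| Encoder observes | Distortion | Assumption | Result |
|---|---|---|---|
| $X$ | logarithmic loss | $X-Z-Y$ or $X-Y-Z$ | whole region (Theorem 1) |
| $X$ | logarithmic loss | strictly positive pmf | the faces $L=0$ and $R_2+R_3+D=H(X\mid Y)$ (Theorem 1) |
| $X$ | lossless | none | reduction to the keyless problem (Theorem 2) |
| $X$ | quadratic Gaussian | $X-Z-Y$, $X-Y-Z$, or $L=0$ | closed form (Theorem 3) |
| $X,Y$ | quadratic Gaussian | leakage measured about $(X,Y)$ | closed form (Theorem 3) |
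| $X,Z$ | any bounded measure | $X-Z-Y$ | whole region (Theorem 4) |

TABLE I. Summary of results. Alphabets are finite except in the Gaussian rows, where the covariance is nonsingular.

In each case an optimal helper copies the encrypted bits unchanged. It can still shorten the first link in two ways. It can read a coarse description, which costs leakage, or it can append a description of its own observation, which costs rate on the second link. The single-letter and closed-form results give the exact exchange between these costs.

### B. Related Work

Cascade source coding goes back to Yamamoto [2]. Vasudevan, Tian and Diggavi [3] treated a relay whose side information is weaker than the decoder's. Stronger side information at the relay was treated in [4], [5] when the encoder also knows it. When only the relay knows it, Cuff, Su and El Gamal [6] gave inner and outer bounds, and [4, Table I] lists even the Gaussian case as unresolved. Corollary 1 settles that case when the decoder reconstructs $X$. Its achievability is contained in [6]. To our knowledge, the converse is new.

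The closest exact result without secrecy is due to Vera, Rey Vega and Piantanida [7, Theorem 4]. They solve a logarithmic loss problem with cooperating encoders in which the decoder overhears both messages. Our unencrypted layers follow the same pattern, which comes from Kaspi and Berger [8] and parallels the relaying scheme of [9, Theorem 7].

Keys in point-to-point secure source coding with side information are studied in [10], [11]. In the cascade of Cuff [12], the relay holds the key. Johnson et al. [13] compress a ciphertext without knowing the key, whereas our helper has to add information to one. Untrusted and oblivious relays have been studied in channel coding [14], [15]. Our zero-leakage results resemble the optimality of compress-and-forward in [15].

Our converses rest on Lemma 2, which removes the key from an arbitrary code. After that step we use known tools: auxiliary variables of Kaspi's type [16], the logarithmic loss bound of Courtade and Weissman [17], and Courtade's strengthened entropy power inequality [18]. The region of tension was introduced by Prabhakaran and Prabhakaran [19], who applied it to secure two-party sampling.

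*Logarithmic Loss Distortion Measure* [17]: A reconstruction $\hat x$ is a pmf on $\mathcal X$, and $d(x,\hat x)=\log(1/\hat x(x))$. Given an observation $G$, the posterior has expected loss $H(X|G)$. Every reconstruction $\hat X^n$ computed from $G$ satisfies

$$\sum_{i=1}^n E[d(X_i,\hat X_i)]\ge H(X^n|G).\tag{1}$$

By *lossless* we mean $D=0$ under logarithmic loss, or equivalently under Hamming distortion.

### C. Organization

Section II defines the problem. Section III treats an encoder that does not know $Z^n$. Section IV treats an encoder that does, and compares the two. The coding lemma and the converses are proved in the appendices.

*Notation*: Logarithms are to base 2, $[x]^+=\max\{x,0\}$, and $X^{n\setminus i}$ is $X^n$ without its $i$th entry. Dashes denote Markov chains. In the appendices, $\mathbf X$ stands for $X^n$.

## II. PROBLEM SETTING

Let $(X^n,Y^n,Z^n)$ be i.i.d. according to $P_{X,Y,Z}$. The key $K$ is uniform on a finite set $\mathcal K$ and independent of these sequences. The network is that of [1, Fig. 2], with the key as side information common to the encoder and the decoder.

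*Definition 1:* A code of length $n$, with finite message sets $\mathcal W_1,\mathcal W_2,\mathcal W_3$, consists of

- a stochastic encoder $p(w_1,w_3|x^n,k)$,
- a stochastic helper $p(w_2|w_1,z^n)$, and
- a decoder that computes $\hat X^n$ from $(W_2,W_3,Y^n,K)$.

*Definition 2:* A tuple $(R_1,R_2,R_3,R_K,D,L)\in\mathbb R_+^6$ is *achievable* if, for every $\delta>0$ and all large $n$, some code satisfies

$$\tfrac1n\log|\mathcal W_i|\le R_i+\delta\quad(i=1,2,3),\qquad \tfrac1n\log|\mathcal K|\le R_K+\delta,$$

$$\tfrac1n\sum_{i}E[d(X_i,\hat X_i)]\le D+\delta,\qquad \tfrac1nI(X^n;W_1|Z^n)\le L+\delta.$$

The set of achievable tuples is closed. The leakage rate of [1] is $\triangle=I(X;Z)+L$, and the *cascade* setting is $R_3=0$. Throughout, we write

$$A=\min\{R_1,\,L+R_K\},\qquad B=\min\{R_1,\,L\}.$$

Informally, $A$ is the usable rate of the first link, and $B$ is the part of it that the helper may read.

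## III. SECURE TRIANGULAR/CASCADE SOURCE CODING WITH A KEY

### A. Inner and Outer Bound Arguments

The scheme has three layers. The helper decodes a layer $U$, adds a layer $V$ of its own, and relays part of a last layer $T$, which is encrypted as far as the key allows.

*Lemma 1 (inner bound argument):* Let the alphabets be finite. Fix a pmf $P_{X,Y,Z}P_{U,T|X}P_{V|U,Z}$, a function $g$, and $\tau\ge0$. Under a bounded distortion measure or logarithmic loss, a tuple is achievable if

$$\begin{aligned}
B&\ge I(X;U|Z),\\
A&\ge I(X;U|Z)+\tau,\\
R_2&\ge I(X;U,V|Y)+I(Z;V|U,X,Y)+\tau,\\
R_3+\tau&\ge I(X;T|U,V,Y),\\
D&\ge E[d(X,g(U,V,T,Y))].
\end{aligned}$$

The same holds for Gaussian sources under quadratic distortion, with $g$ linear, when $U,T$ are linear in $X$ and $V$ is linear in $Z$, each with independent additive Gaussian noise.

*Proof:* See Appendix A. ∎

For a given code, put $W=(W_1,W_2)$ and

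$$\begin{aligned}
a&=\tfrac1nI(X^n;W_1|Z^n), & b&=\tfrac1nI(Z^n;W_2|W_1,X^n,Y^n),\\
c&=\tfrac1nI(X^n;W|Y^n), & j&=\tfrac1nI(X^n;W_2,W_3|Y^n,K).
\end{aligned}$$

Here $j$ is the information delivered to the decoder. The quantities $a,b,c$ are computed with the key averaged out.

*Lemma 2 (outer bound argument):* For any source distribution, a code as in Definition 2 satisfies

$$a\le B+\delta,\qquad j+a-c\le A+R_3+3\delta,\qquad j+b\le R_2+R_3+2\delta.\tag{2}$$

Moreover, $a':=\frac1nI(X^n;W_1|Y^n,Z^n)\le a$.

*Proof:* See Appendix B. ∎

### B. Logarithmic Loss Distortion

Let the alphabets be finite. Define $\mathcal R_{\rm in}$ as the set of tuples in $\mathbb R_+^6$ for which there are finite-valued $U,V$, with $U-X-(Y,Z)$ and $V-(U,Z)-(X,Y)$, such that

$$\min\{R_1,L\}\ge I(X;U|Z),\tag{3a}$$

$$\min\{R_1,L+R_K\}+R_3+D\ge I(X;U|Z)+H(X|U,V,Y),\tag{3b}$$

$$R_2+R_3+D\ge H(X|Y)+I(Z;V|U,X,Y).\tag{3c}$$

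*Theorem 1 (triangular, logarithmic loss):* Every tuple in $\mathcal R_{\rm in}$ is achievable. Conversely, an achievable tuple lies in $\mathcal R_{\rm in}$ in each of the following cases:

1. $X-Z-Y$;
2. $X-Y-Z$;
3. $P_{X,Y,Z}$ is strictly positive and $L=0$;
4. $P_{X,Y,Z}$ is strictly positive and $R_2+R_3+D=H(X|Y)$. Here $V$ may be taken constant.

It suffices to take $|\mathcal U|\le|\mathcal X|+2$ and $|\mathcal V|\le|\mathcal Z|+1$.

*Remark 1:* Case 2 with $R_K=0$ is [1, Theorem 5], where forwarding is optimal. Case 4 identifies exactly when forwarding is optimal for the lossless cascade with a positive pmf and $R_2=H(X|Y)$. Without a leakage constraint, the least $R_1$ is

$$H(X|Y)-\max_{U-X-(Y,Z)}[I(U;Z)-I(U;Y)].$$

Forwarding is therefore optimal there if and only if $Y$ is less noisy than $Z$ for this source.

*Proof of Theorem 1:*

*Achievability*: If $R_3+D\ge H(X|Y)$, Wyner–Ziv coding on the private link suffices. Assume $R_3+D<H(X|Y)$.

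We first arrange that $e:=H(X|U,V,Y)\ge R_3+D$. If this fails, replace $(U,V)$ by a new constant symbol with probability $1-\theta$, independently of everything else. This multiplies $I(X;U|Z)$ and $I(Z;V|U,X,Y)$ by $\theta$, and it changes $e$ to $\theta e+(1-\theta)H(X|Y)$. Choose $\theta$ to make the last quantity equal to $R_3+D$. Then (3a) and (3c) still hold, and (3b) follows from (3a) because $A\ge B$.

Now let $T$ be $X$ erased with probability $D/e$, or $T=X$ if $e=0$. Then $H(X|U,V,T,Y)=D$ and $I(X;T|U,V,Y)=e-D$. With $\tau=e-R_3-D$ and $g$ the posterior, the conditions of Lemma 1 reduce to (3).

The converse is given in Appendix C. ∎

For lossless reconstruction, the value of the key can be determined for every source, including those whose region is unknown.

*Theorem 2 (triangular, lossless):* For any $P_{X,Y,Z}$ on finite alphabets, $(R_1,R_2,R_3,R_K,0,L)$ is achievable if and only if

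$$(R_1-\kappa,\;R_2-\kappa,\;R_3+\kappa,\;0,\;0,\;L)$$

is achievable for some $0\le\kappa\le\min\{R_1,R_2,R_K\}$.

*Remark 2:* A one-time pad turns $\kappa$ bits on each cascade link into $\kappa$ bits of private link. By Theorem 2, no other cipher, and no computation on the ciphertext, gives better rates.

*Proof of Theorem 2:* For sufficiency, take $n\kappa$ bits of the private message, add the key to them, and route them through the helper. The padded bits are independent of the sources and of the rest of $W_1$, so the leakage is unchanged. Necessity is proved in Appendix D. ∎

### C. Gaussian Source with Quadratic Distortion

Let $(X,Y,Z)$ be zero-mean jointly Gaussian scalars with nonsingular covariance. A decoder without side information corresponds to $Y$ independent of $(X,Z)$. Put

$$\sigma^2=\operatorname{var}(X|Y),\qquad \rho^2=1-\frac{\operatorname{var}(X|Y,Z)}{\operatorname{var}(X|Y)}.$$

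*Theorem 3 (triangular, Gaussian):* Every achievable tuple satisfies

$$D\ge\sigma^2\,2^{-2R_3}\max\Big\{2^{-2R_2},\;(1-\rho^2)\,2^{-2\min\{R_1,L+R_K\}}+\rho^2\,2^{-2R_2-2\min\{R_1,L\}}\Big\}.\tag{4}$$

Condition (4) is also sufficient if $X-Z-Y$, if $X-Y-Z$, or if $L=0$.

If the encoder also observes $Y^n$, and $L$ bounds $\frac1nI(X^n,Y^n;W_1|Z^n)$, then (4) is necessary and sufficient for every nonsingular covariance.

*Remark 3:* Take $R_3=0$, $R_K\ge R_1\ge L$ and $D<\sigma^2$. Let $r=R_2-\frac12\log(\sigma^2/D)$ be the excess rate on the second link. Then (4) says that $r\ge0$ and

$$R_1\ge\frac12\log\frac{\sigma^2}{D}-\frac12\log\frac{1-\rho^22^{-2(L+r)}}{1-\rho^2}.$$

Only the sum $L+r$ matters. One bit leaked to the helper is worth exactly one extra bit on its outgoing link.

*Proof of Theorem 3:*

*Achievability*: Let $U=X+N_1$, $V=Z+N_2$ and $T=X+N_3$, with independent Gaussian noises. Given $u,v,\tau\ge0$, choose the noise variances so that

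$$I(X;U|Y,Z)=u,\qquad I(Z;V|U,X,Y)=v,\qquad I(X;T|U,V,Y)=\tau+R_3.$$

A layer of rate zero is omitted. Given $Y$, and in units of $1/\sigma^2$, the layer $U$ adds $(2^{2u}-1)/(1-\rho^2)$ to the precision of $X$, and $V$ adds $\rho^2(1-2^{-2v})/(1-\rho^2)$. Hence

$$C(u,v):=I(X;U,V|Y)=\frac12\log\frac{2^{2u}-\rho^22^{-2v}}{1-\rho^2},$$

and the MMSE is $\sigma^22^{-2(C(u,v)+\tau+R_3)}$. Suppose for now that $I(X;U|Z)=u$. Lemma 1 then requires

$$u\le B,\qquad u+\tau\le A,\qquad C(u,v)+v+\tau\le R_2.\tag{5}$$

Write the right side of (4) as $\sigma^22^{-2(j^*+R_3)}$, so that $0\le j^*\le R_2$, and set $v^*=R_2-j^*$. The second term of the maximum gives

$$1-\rho^22^{-2(B+v^*)}\ge(1-\rho^2)2^{2(j^*-A)},$$

that is, $C(B,v^*)-B\ge j^*-A$.

If $C(B,v^*)\le j^*$, take $(u,v)=(B,v^*)$ and $\tau=j^*-C(B,v^*)$. Otherwise take $\tau=0$ and $(u,v)=\theta(B,v^*)$, with $\theta\in[0,1]$ chosen so that $C(u,v)=j^*$. In both cases (5) holds and $C(u,v)+\tau=j^*$, as required.

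The assumption $I(X;U|Z)=u$ holds if $X-Z-Y$. It also holds if $L=0$, since $U$ is then omitted. If $X-Y-Z$, then $\rho=0$, and we take $u=v=0$ and $\tau=\min\{A,R_2\}$ instead.

If the encoder observes $Y^n$, apply Lemma 1 with the pair $(X,Y)$ as the source. In the manner of Costa [20], use

$$U=X-\gamma Y+N_1,\qquad \gamma=\operatorname{cov}(X,Y|Z)/\operatorname{var}(Y|Z).$$

Then $U$ is independent of $Y$ given $Z$, so $I(X,Y;U|Z)=I(X;U|Y,Z)=u$. All the other quantities are conditioned on $Y$ and do not change.

The converse is given in Appendix E. ∎

*Corollary 1 (cascade, Gaussian, no secrecy):* If $X-Z-Y$, or if the encoder observes $Y^n$, the minimum distortion of the cascade without a leakage constraint is

$$\sigma^2\max\big\{2^{-2R_2},\;2^{-2R_1}\big(1-\rho^2+\rho^22^{-2R_2}\big)\big\}.$$

*Proof:* Set $R_3=R_K=0$ and $L=R_1$, which makes the leakage constraint vacuous. ∎

The second case of the corollary is the network of setting (B) in [1] without its Markov assumption. Two other special cases of (4) are known: $R_1=0$ gives Oohama's one-helper formula [21], and $\rho=R_K=0$ gives [1, Theorem 6].

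## IV. SECURE TRIANGULAR/CASCADE SOURCE CODING WITH AN INFORMED ENCODER

### A. General Distortion

The encoder is now $p(w_1,w_3|x^n,z^n,k)$, and the leakage is as in Definition 2. This is setting (D) of [1] with a key added.

*Theorem 4 (triangular, informed encoder):* Let the alphabets be finite, let $d$ be bounded, and let $X-Z-Y$. A tuple is achievable if and only if there are $\kappa\in[0,R_K]$, variables with $(U,V,X)-Z-Y$, and a function $g$ such that

$$\begin{aligned}
R_1&\ge I(X;U|Z)+\kappa,\\
R_2&\ge I(X,Z;U|Y)+\kappa,\\
R_3+\kappa&\ge I(X,Z;V|U,Y),\\
D&\ge E[d(X,g(U,V,Y))],\\
L&\ge I(X;U|Z).
\end{aligned}$$

The cardinality bounds of [1, Theorem 13] apply.

*Proof:* For $\kappa=0$, these conditions are achievable without a key by [1, Theorem 13]. Apply that result at rates $(R_1-\kappa,R_2-\kappa,R_3+\kappa)$ and use the one-time pad as in Theorem 2. The converse is given in Appendix F. ∎

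### B. Lossless Cascade

The *region of tension* of $(X,Z)$ [19] consists of the triples that dominate, coordinate by coordinate,

$$\big(I(X;Q|Z),\;I(Z;Q|X),\;I(X;Z|Q)\big)$$

for some $P_{Q|X,Z}$. By the *two-message region* we mean the same set with $Q$ restricted to pairs $(U,V)$ such that $U-X-Z$ and $V-(U,Z)-X$.

*Corollary 2 (cascade, lossless):* Let the alphabets be finite, $Y$ constant, $R_3=0$ and $R_K\ge H(X)$. Lossless reconstruction is possible if and only if

$$\big(L,\;R_2-H(X),\;R_1-H(X|Z)\big)$$

lies in the two-message region. With an informed encoder, it is possible if and only if this triple lies in the region of tension.

*Proof:* For every $Q$,

$$\begin{aligned}
I(X;Q|Z)+H(X|Q)&=H(X|Z)+I(X;Z|Q),\\
I(X,Z;Q)+H(X|Q)&=H(X)+I(Z;Q|X).
\end{aligned}$$

In Theorem 1 put $Q=(U,V)$, so that $I(X;U|Z)=I(X;Q|Z)$ and $I(Z;V|U,X)=I(Z;Q|X)$. The constraint on $L+R_K$ follows from (3a), and the remaining constraints are those claimed.

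In Theorem 4, $X=g(U,V)$ forces $\kappa\ge H(X|U)$, and equality is attained with $V=X$. Put $Q=U$. ∎

*Remark 4:* Any two of the three coordinates can be made zero, by taking $Q=X$, $Q=Z$ or $Q$ constant. If $P_{X,Z}$ is strictly positive, the first two vanish only when $Q$ is independent of $(X,Z)$. Then $L=0$ and $R_2=H(X)$ force $R_1\ge H(X)$. The helper's side information saves nothing in this case, even with an unlimited key and an informed encoder.

*Remark 5:* For the uninformed encoder, the largest saving $H(X)-R_1$ is the maximum of $I(U;Z)+I(V;X|U)$ subject to $I(X;U|Z)\le L$ and $I(Z;V|U,X)\le R_2-H(X)$. This is also the secret-key rate that $X$ and $Z$ can generate with two public messages of these rates [22].

*Example 1:* In Corollary 2, let the encoder be uninformed and let $X$ be a uniform bit. Let $Z$ be its output through a binary symmetric channel with crossover probability $p\in(0,\frac12)$.

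At $R_2=1$, case 4 of Theorem 1 gives $R_1\ge H(Z|U)$ and $L\ge H(Z|U)-H(X|U)$. By Mrs. Gerber's lemma [23, Ch. 2], the optimal pairs are

$$(R_1,L)=\big(h_2(p*q),\;h_2(p*q)-h_2(q)\big),\qquad 0\le q\le\tfrac12,$$

where $h_2$ is the binary entropy and $p*q=p(1-q)+q(1-p)$. At $L=0$, the same argument with $X$ and $Z$ exchanged gives the same curve for $(R_1,R_2-1)$.

*Remark 6:* The independence of the key matters. Let $X,Y$ be independent uniform bits known to the encoder, and let $Z$ be $X\oplus Y$ flipped with probability $p$. Then $Y$ is a key that is correlated with $Z$ given $X$. The helper can decode the ciphertext $X^n\oplus Y^n$ at rate $R_1=h_2(p)$ and forward it at rate $R_2=1$, and it learns nothing about $X^n$.

## V. CONCLUSION

In every case solved here, an independent end-to-end key is best used as a one-time pad. A public helper then contributes through what it is allowed to read and through what it appends, and the regions above quantify both.

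Two problems remain unsolved for an encoder that observes only $X^n$. The first is the region for non-degraded side information away from the faces treated in Theorems 1 and 3. The second is the region under general distortion, which contains the one-helper problem at $R_1=0$.

## APPENDIX A
## PROOF OF LEMMA 1

We use the typicality lemmas of [23]. Fix $\epsilon>0$ and take the typicality parameters sufficiently small.

*Codebook generation*: Draw $2^{n(I(X;U)+\epsilon)}$ sequences $\mathbf u$ i.i.d. from $P_U$. Give each two independent uniform bin indices, $m_1$ of rate $I(X;U|Z)+2\epsilon$ and $m_2$ of rate $I(X;U|Y)+2\epsilon$. For each $\mathbf u$, draw

- $2^{n(I(Z;V|U)+\epsilon)}$ sequences $\mathbf v$ from $P_{V|U}$, with bin indices $m_v$ of rate $I(Z;V|U,Y)+2\epsilon$, and
- $2^{n(I(X;T|U)+\epsilon)}$ sequences $\mathbf t$ from $P_{T|U}$, with bin indices $(m_k,m_l,m_3)$ of rates $\min\{\tau,R_K\}$, $[\tau-R_K]^+$ and $R_3+2\epsilon$.

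*Encoder*: Choose $\mathbf u$ jointly typical with $\mathbf x$, and then $\mathbf t$ jointly typical with $(\mathbf u,\mathbf x)$. Send $W_1=(m_1,m_l,m_k\oplus K)$ and $W_3=m_3$.

*Helper*: Decode $\mathbf u$ from $(m_1,\mathbf z)$. Choose $\mathbf v$ uniformly among the codewords jointly typical with $(\mathbf u,\mathbf z)$. Send $W_2=(m_2,m_v,m_l,m_k\oplus K)$.

*Decoder*: Remove the pad, decode $\mathbf u,\mathbf v,\mathbf t$ in this order using $\mathbf y$, and apply $g$ to each symbol.

*Analysis of distortion*: The three codeword choices succeed by the covering lemma. Since $(U,T)-X-(Y,Z)$, the conditional typicality lemma makes $(\mathbf u,\mathbf t,\mathbf x,\mathbf y,\mathbf z)$ jointly typical. Since $V-(U,Z)-(T,X,Y)$, the Markov lemma [23, Lemma 12.1] extends this to $\mathbf v$.

The bins searched in the four decoding steps have exponents at most $I(U;Z)-\epsilon$, $I(U;Y)-\epsilon$, $I(V;Y|U)-\epsilon$ and $I(T;V,Y|U)-\epsilon$. All four steps therefore succeed with probability tending to one, by the packing lemma. For bounded $d$, some codebook meets the distortion constraint. For logarithmic loss, first mix each estimate with the uniform pmf with weight $\eta$. This makes the loss bounded and adds at most $-\log(1-\eta)$, which vanishes as $\eta\to0$.

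*Analysis of rates and leakage*: The rates are as claimed because

$$I(X;U|Y)+I(Z;V|U,Y)=I(X;U,V|Y)+I(Z;V|U,X,Y).$$

For every codebook, $m_k\oplus K$ is independent of $(\mathbf X,\mathbf Z,m_1,m_l)$. Hence

$$I(\mathbf X;W_1|\mathbf Z)\le H(m_1,m_l)\le n\big(I(X;U|Z)+[\tau-R_K]^++2\epsilon\big)\le n(L+2\epsilon).$$

*Gaussian sources*: Replace the sources by finite quantizations converging in mean square, feed these to the test channels, and quantize the outputs likewise. The four binning rates are

$$I(X;U)-I(Z;U),\quad I(X;U)-I(Y;U),\quad I(Z;V)-I(U,Y;V),\quad I(X;T)-I(U,V,Y;T).$$

In the limit, each first term is at most its Gaussian value, by data processing and the maximum entropy bound. Each second term is at least its Gaussian value, by lower semicontinuity. The distortion of the linear estimate converges. The leakage bound only counts unpadded bits, so it also holds for the unquantized sources. ∎

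## APPENDIX B
## PROOF OF LEMMA 2

Every code satisfies

$$(K,W_1,W_3)-\mathbf X-(\mathbf Y,\mathbf Z),\qquad W_2-(W_1,\mathbf Z)-(\mathbf X,\mathbf Y,K,W_3).\tag{6}$$

The first chain gives $na'=H(W_1|\mathbf Y,\mathbf Z)-H(W_1|\mathbf X)\le na$.

Define $n\kappa=I(K;W_1|\mathbf X)$. By the first chain, this is unchanged by further conditioning on $\mathbf Z$ or on $(\mathbf Y,\mathbf Z)$. We have $n\kappa\le H(K)$ and

$$H(W_1)\ge I(\mathbf X,K;W_1|\mathbf Z)=n(a+\kappa).$$

Together with $a\le L+\delta$, these give

$$a\le B+\delta,\qquad a+\kappa\le A+2\delta.\tag{7}$$

Next we bound what the key can reveal once both cascade messages are known:

$$\begin{aligned}
I(\mathbf X;K|W,\mathbf Y)&\le I(K;\mathbf X,\mathbf Y,\mathbf Z,W_1,W_2)\\
&=I(K;W_1|\mathbf X,\mathbf Y,\mathbf Z)=n\kappa.
\end{aligned}$$

The first equality uses the independence of the key and the second chain in (6). Therefore

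$$\begin{aligned}
nj&=I(\mathbf X;W_2,W_3,K|\mathbf Y)\\
&\le I(\mathbf X;W|\mathbf Y)+I(\mathbf X;K|W,\mathbf Y)+H(W_3)\\
&\le n(c+\kappa+R_3+\delta).
\end{aligned}$$

With (7), this is the second inequality in (2). Finally,

$$\begin{aligned}
H(W_2,W_3)&\ge I(\mathbf X,W_1,\mathbf Z;W_2,W_3|\mathbf Y,K)\\
&\ge nj+I(\mathbf Z;W_2|W_1,\mathbf X,\mathbf Y,K)\\
&=n(j+b),
\end{aligned}$$

where the last step holds because (6) implies $K-(W_1,\mathbf X,\mathbf Y)-(\mathbf Z,W_2)$. ∎

## APPENDIX C
## PROOF OF CONVERSE FOR THEOREM 1

By (1), $j\ge H(X|Y)-D-\delta$. Lemma 2 then gives

$$\begin{aligned}
B+\delta&\ge a,\\
A+R_3+D+4\delta&\ge a+H(X|Y)-c=a+\tfrac1nH(\mathbf X|W,\mathbf Y),\\
R_2+R_3+D+3\delta&\ge H(X|Y)+b.
\end{aligned}\tag{8}$$

Since $I(\mathbf Z;W_1|\mathbf X,\mathbf Y)=0$ and the sources are memoryless,

$$nb=I(\mathbf Z;W|\mathbf X,\mathbf Y)=\sum_iI(Z_i;W,X^{n\setminus i},Y^{n\setminus i},Z_{i+1}^n|X_i,Y_i).\tag{9}$$

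*An outer bound for all sources*: Define $U_i=(W_1,X^{i-1},Y^{n\setminus i},Z_{i+1}^n)$ and $V_i=W_2$. The chain $U_i-X_i-(Y_i,Z_i)$ follows from (6) and memorylessness.

The only input of the helper missing from $(U_i,Z_i)$ is $Z^{i-1}$. Given $(X^{i-1},Y^{i-1})$, it is independent of $(W_1,X_i^n,Y_i^n,Z_i^n)$. Hence $V_i-(U_i,Z_i)-(X_i,Y_i)$.

The chain rule and (9) give

$$\begin{aligned}
na\ge na'&=\sum_iI(X_i;W_1,X^{i-1},Y^{n\setminus i},Z^{n\setminus i}|Y_i,Z_i)\ge\sum_iI(X_i;U_i|Y_i,Z_i),\\
H(\mathbf X|W,\mathbf Y)&=\sum_iH(X_i|W,X^{i-1},\mathbf Y)\ge\sum_iH(X_i|U_i,V_i,Y_i),\\
nb&\ge\sum_iI(Z_i;V_i|U_i,X_i,Y_i).
\end{aligned}$$

Let $M$ be an independent uniform time index, and put $U=(M,U_M)$ and $V=W_2$.

We now apply the support lemma [23, Appendix C] twice. For each $u$, preserving $P_{Z|U=u}$, $H(X|V,Y,U=u)$ and $H(Z|V,X,Y,U=u)$ requires at most $|\mathcal Z|+1$ values of $V$. Preserving $P_X$ and the three information quantities above then requires at most $|\mathcal X|+2$ values of $U$. The same argument gives the cardinality bounds for $\mathcal R_{\rm in}$.

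Let $\delta\to0$. By compactness, every achievable tuple satisfies (3) with $I(X;U|Y,Z)$ in place of $I(X;U|Z)$.

*Case 1*: Here $(U,X)-Z-Y$, so these two quantities are equal.

*Case 2*: We have $H(X|U,V,Y)\ge H(X|U,Y,Z)$. Thus

$$I(X;U|Y,Z)+H(X|U,V,Y)\ge H(X|Y,Z)=H(X|Y),$$

and (3) holds with $U$ and $V$ constant.

*Case 3*: We have $I(X;U|Y,Z)=0$. By positivity, $p(u|x)=p(u|y,z)$ for all $x,y,z$. So $U$ is independent of the sources, and $I(X;U|Z)=0$ as well.

*Case 4*: This case needs a different auxiliary variable. Let $Q_i=(W,Y^{i-1},Z_{i+1}^n)$. Since $W-(\mathbf X,\mathbf Z)-\mathbf Y$, we have $Q_i-(X_i,Z_i)-Y_i$ and $I(W;\mathbf X,\mathbf Y)\le I(W;\mathbf X,\mathbf Z)$. Also, $na=I(\mathbf X;W|\mathbf Z)$ by (6). Hence

$$n(c-a)\le I(W;\mathbf Z)-I(W;\mathbf Y)=\sum_i[I(Q_i;Z_i)-I(Q_i;Y_i)],$$

where the equality is the Csiszár sum identity [23, Ch. 2]. Further, because $Y^{i-1}-(X^{i-1},Z^{i-1})-(W,X_i,Z_i^n)$,

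$$na=\sum_iI(X_i;W,X^{i-1},Y^{i-1},Z^{n\setminus i}|Z_i)\ge\sum_iI(X_i;Q_i|Z_i).$$

By (8), (9) and the assumption of this case,

$$\sum_iI(Z_i;Q_i|X_i,Y_i)\le nb\le3n\delta.$$

Put $Q=(M,Q_M)$. Bound its alphabet by preserving $P_{X,Z}$ and the three single-letter quantities just obtained, and let $\delta\to0$. The limit satisfies $Q-(X,Z)-Y$, $Q-(X,Y)-Z$, and

$$B\ge I(X;Q|Z),\qquad A+R_3+D\ge H(X|Y)-I(Q;Z)+I(Q;Y).$$

By positivity, $p(q|x,z)=p(q|x,y)$ for all $x,y,z$, so $Q-X-(Y,Z)$. The right side of the last inequality then equals $I(X;Q|Z)+H(X|Q,Y)$. Thus (3) holds with $U=Q$ and $V$ constant. ∎

## APPENDIX D
## PROOF OF CONVERSE FOR THEOREM 2

We first show that every tuple in $\mathcal R_{\rm in}$ with $D=0$ admits a $\kappa$ for which the shifted keyless tuple is in $\mathcal R_{\rm in}$.

If $R_3\ge H(X|Y)$, take $\kappa=0$ and $U,V$ constant. Otherwise, as in the achievability proof of Theorem 1, we may assume $\tau=H(X|U,V,Y)-R_3\ge0$. Put $\kappa=\min\{\tau,R_K\}$. From (3),

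$$R_1\ge I(X;U|Z)+\tau,\qquad R_2\ge\tau,\qquad L+\kappa\ge I(X;U|Z)+\tau.$$

So the shifted rates are nonnegative and satisfy (3a) and (3b) with key rate zero. The shift does not affect (3c).

Now take an achievable tuple with $D=0$, and a code of length $n$ with slack $\delta$. Regard $(\mathbf X,\mathbf Y,\mathbf Z)$ as one symbol of a new source, and choose $U=W_1$ and $V=W_2$. By (6) and (8), the tuple

$$n\,(R_1+\delta,\;R_2,\;R_3+4\delta,\;R_K,\;0,\;L+\delta)$$

lies in $\mathcal R_{\rm in}$ for the new source. By the first step and Theorem 1, a keyless shift of it by some $n\kappa_\delta$ is achievable for that source.

A lossless code for the new source is a lossless code for the original one. Indeed, each marginal of a soft estimate has loss at most that of the joint estimate, and fewer than $n$ leftover symbols have no asymptotic effect. Let $\delta\to0$ along a sequence on which $\kappa_\delta$ converges. The claim follows because the achievable set is closed. ∎

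## APPENDIX E
## PROOF OF CONVERSE FOR THEOREM 3

*Lemma 3 (Courtade [18, Theorem 2]):* Let $\mathbf S,\mathbf N$ be random vectors in $\mathbb R^n$ that are conditionally independent given $G$, with $\mathbf N$ conditionally Gaussian. Let $\mathbf Z=\mathbf S+\mathbf N$, and suppose that $\mathbf S-(\mathbf Z,G)-V$. Then

$$2^{\frac2n(h(\mathbf Z|G)-I(\mathbf S;V|G))}\ge2^{\frac2n(h(\mathbf S|G)-I(\mathbf Z;V|G))}+2^{\frac2nh(\mathbf N|G)}.$$

Write $Z=\alpha X+\beta Y+N$, with $N$ independent of $(X,Y)$, and put $S=\alpha X+\beta Y$. Then

$$\operatorname{var}(S|Y)=\rho^2\operatorname{var}(Z|Y),\qquad\operatorname{var}(N)=(1-\rho^2)\operatorname{var}(Z|Y).$$

The noise $\mathbf N$ is independent of $(\mathbf X,\mathbf Y,W_1)$. So Lemma 3 applies with $G=(W_1,\mathbf Y)$ and $V=W_2$.

Suppose that $\rho\ne0$. Then $\mathbf S$ and $\mathbf X$ determine each other given $\mathbf Y$. The chains $W_1-(\mathbf X,\mathbf Y)-\mathbf Z$ and $W_2-(\mathbf Z,G)-\mathbf X$ give

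$$\begin{aligned}
I(\mathbf Z;W_1|\mathbf Y)&=I(\mathbf X;W_1|\mathbf Y)-na',\\
I(\mathbf Z;W_2|G)&=I(\mathbf X;W_2|G)+nb.
\end{aligned}$$

Since $nc=I(\mathbf X;W_1|\mathbf Y)+I(\mathbf X;W_2|G)$, it follows that

$$\begin{aligned}
h(\mathbf Z|G)-I(\mathbf S;W_2|G)&=h(\mathbf Z|\mathbf Y)-n(c-a'),\\
h(\mathbf S|G)-I(\mathbf Z;W_2|G)&=h(\mathbf S|\mathbf Y)-n(c+b).
\end{aligned}$$

Dividing the inequality of Lemma 3 by $2\pi e\operatorname{var}(Z|Y)$, we obtain

$$2^{-2(c-a')}\ge\rho^22^{-2(c+b)}+1-\rho^2.\tag{10}$$

If $\rho=0$, then $nc\le I(\mathbf X;W_1,\mathbf Z|\mathbf Y)=na'$, so (10) holds in that case too.

Multiply (10) by $2^{2(c-a'-j)}$ and apply Lemma 2:

$$\begin{aligned}
2^{-2j}&\ge(1-\rho^2)2^{-2(j+a'-c)}+\rho^22^{-2(j+b+a')}\\
&\ge2^{-2R_3-6\delta}\big[(1-\rho^2)2^{-2A}+\rho^22^{-2(R_2+B)}\big].
\end{aligned}$$

Lemma 2 also gives $2^{-2j}\ge2^{-2(R_2+R_3)-4\delta}$. By the maximum entropy bound,

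$$nj=h(\mathbf X|\mathbf Y)-h(\mathbf X|W_2,W_3,\mathbf Y,K)\ge\frac n2\log\frac{\sigma^2}{D+\delta}.$$

Letting $\delta\to0$ proves (4).

If the encoder observes $\mathbf Y$ and the leakage is measured about $(\mathbf X,\mathbf Y)$, apply Lemma 2 to the source $(X,Y)$. The quantities $a',b,c,j$ are conditioned on $\mathbf Y$ and keep their meaning, and $\mathbf N$ is still independent of $(\mathbf X,\mathbf Y,W_1)$. The proof above applies without change. ∎

## APPENDIX F
## PROOF OF CONVERSE FOR THEOREM 4

The second chain in (6) still holds, and now $(\mathbf X,K,W_1,W_2,W_3)-\mathbf Z-\mathbf Y$. Define $n\kappa=I(\mathbf X,\mathbf Z;K|W_2,\mathbf Y)$. Then $\kappa\le R_K+\delta$ and

$$n\kappa\le I(K;\mathbf X,\mathbf Y,\mathbf Z,W_1,W_2)=I(K;W_1|\mathbf X,\mathbf Y,\mathbf Z).$$

Consequently,

$$\begin{aligned}
n(L+\delta)&\ge I(\mathbf X;W_1|\mathbf Z)=I(\mathbf X;W_1|\mathbf Y,\mathbf Z)\ge I(\mathbf X;W_2|\mathbf Y,\mathbf Z),\\
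n(R_1+\delta)&\ge I(\mathbf X,K;W_1|\mathbf Y,\mathbf Z)\ge I(\mathbf X;W_2|\mathbf Y,\mathbf Z)+n\kappa,\\
n(R_2+\delta)&\ge I(\mathbf X,\mathbf Z;W_2|\mathbf Y,K)=I(\mathbf X,\mathbf Z;W_2|\mathbf Y)+n\kappa,\\
n(R_3+\delta+\kappa)&\ge I(\mathbf X,\mathbf Z;K,W_3|W_2,\mathbf Y).
\end{aligned}$$

The equality in the third line uses the independence of the key.

Take $U_i=(W_2,X^{i-1},Z^{i-1},Y^{n\setminus i})$, as in [1, Appendix L], and $V_i=(K,W_3)$. Then $(U_i,V_i,X_i)-Z_i-Y_i$, and $\hat X_i$ is a function of $(U_i,V_i,Y_i)$. The chain rule gives

$$\begin{aligned}
I(\mathbf X;W_2|\mathbf Y,\mathbf Z)&\ge\sum_iI(X_i;U_i|Y_i,Z_i)=\sum_iI(X_i;U_i|Z_i),\\
I(\mathbf X,\mathbf Z;W_2|\mathbf Y)&=\sum_iI(X_i,Z_i;U_i|Y_i),\\
I(\mathbf X,\mathbf Z;K,W_3|W_2,\mathbf Y)&=\sum_iI(X_i,Z_i;V_i|U_i,Y_i).
\end{aligned}$$

Absorb a uniform time index into $U$. The resulting single-letter quantities are those of [1, Theorem 13], so its cardinality bounds apply. Letting $\delta\to0$ along a convergent subsequence completes the proof. ∎
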